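\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\coll}{\mathrm{coll}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}

\begin{document}
\title{Learning noisy graph states on both sides of the hashing bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many copies are needed to learn a $d$-regular graph state on $n$ qubits when each qubit suffers depolarizing noise of rate $p$. The known upper bound is exponential in $d$, and the known lower bounds are polynomial in $d$. For a uniformly random graph, large fixed $d$ and large $n$, we find the answer up to absolute constants at every rate except the hashing bound $p_*\approx0.1893$. Let $h$ be the entropy of the error on one qubit and let $\mu=(1-4p/3)^{d+1}$. With joint measurements, the number of copies is $\Theta(d\log n/(1-h))$ for $p<p_*$ and $\Theta(d\mu^{-2}\log n)$ for $p>p_*$. With nonadaptive product measurements it is $\Theta(d^2\mu^{-2}\log n)$ for every $p>0$, and adaptivity between copies saves at most a factor $O(\log d)$. The advantage of joint measurements is therefore exponential in $d$ for $0<p<p_*$, and falls to a factor $\Theta(d)$ beyond $p_*$.
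\end{abstract}

\section{Introduction}

The cost of learning a quantum state depends on its structure and on the measurements available. Bell sampling identifies an $n$-qubit stabilizer state from $O(n)$ copies \cite{Mon}. For graph states \cite{HEB} of degree $d$, Montanaro and Shao reduced this to $O(d\log n)$ \cite{MS}. Ouyang and Tomamichel showed that $O(d^2\log n)$ copies suffice when each qubit is measured separately \cite{OT}, and De Francesco recently proved this optimal for nonadaptive Pauli measurements \cite{DF}. Without noise, joint measurements thus save a factor $d$ over these product strategies.

Less is known when each qubit is depolarized at a constant rate $p$. Write
\begin{align}
\lambda=1-4p/3,\qquad \mu=\lambda^{d+1},\qquad h=H_2(p)+p\log 3,
\end{align}
where $H_2$ is the binary entropy and $\log$ is to base two. The noise shrinks the expectation of each stabilizer generator to $\mu$. Accordingly, the algorithm of \cite{OT} uses $O(d^2\mu^{-2}\log n\,\log(d\log n))$ copies, which is exponential in $d$. The converse in \cite{OT} comes from the classical capacity of the channel and is linear in $d$. Arunachalam, Bravyi, Dutt and Yoder showed that graphs of unrestricted degree can require exponentially many noisy copies, and gave a Bell sampling algorithm for small degree \cite{ABDY}. These results leave open which of the two behaviors is the true one for a typical regular graph.

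In this paper, we ask whether the factor $\mu^{-2}$ is forced by the noise or by the choice of measurements. The answer changes at the hashing bound \cite{BDSW}, the rate $p_*\approx0.1893$ at which $h=1$. Let $N_{\rm joint}$ be the least number of copies from which some measurement identifies a uniformly random $d$-regular graph with probability $2/3$. Define $N_{\rm prod}$ likewise for nonadaptive product measurements, allowing any POVM on each qubit. For each $p\in(0,3/4)$, all $d\ge d_0(p)$ and all $n\ge n_0(p,d)$ with $nd$ even, we prove
\begin{align}
N_{\rm joint}&=\Theta\!\left(\frac{d\log n}{1-h}\right) &&\text{if } p<p_* &&\text{(Theorems \ref{thm:low} and \ref{thm:conv})},\label{eq:main1}\\
N_{\rm joint}&=\Theta\!\left(d\mu^{-2}\log n\right) &&\text{if } p>p_* &&\text{(Theorems \ref{thm:joint} and \ref{thm:conv})},\label{eq:main2}\\
N_{\rm prod}&=\Theta\!\left(d^2\mu^{-2}\log n\right) &&\text{for all } p &&\text{(Theorems \ref{thm:prod} and \ref{thm:convprod})},\label{eq:main3}
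\end{align}
with absolute implied constants. Below $p_*$, the noise costs joint measurements only the reciprocal of the hashing rate $1-h$. Just above $p_*$, it costs them a factor of roughly $1.79^d$, and a product measurement comes within a factor $O(d)$ of the best possible strategy. Averaging over the graph is essential in \eqref{eq:main1}, because the worst case is exponential in $d$ for every $p>0$ (Remark \ref{rem:worst}).

The threshold arises because measuring all the generators reveals the syndrome of the error. Each syndrome bit is almost unbiased. Below $p_*$, however, the whole syndrome is far from uniform, since there are too few likely errors. The learner does not know which generators to measure, so the main task is to turn this into a test against all other graphs at once, including those that differ in only a few edges. We show that the fidelity of two noisy graph states decays exponentially in the binary rank of the difference of their adjacency matrices, at a rate independent of $d$.

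Several earlier works are related. Cotler, Gong and Kannan showed that noise can destroy the advantage of joint measurements \cite{CGK}, and Li, Ye and Deng constructed states for which an advantage survives weak noise \cite{LYD}. An entropy transition at the hashing bound is known for dense random codes \cite{BDSW,Som}. Cluzeau and Tillich studied the classical problem of recovering an LDPC code from noisy codewords \cite{CT}. Our proofs borrow the use of rank in a union bound from \cite{MS}, the counting of sparse matrices through a row basis from \cite{GRW}, and cluster counting from \cite{KP}. De Francesco bounded the information in a Pauli measurement by a nullity \cite{DF}, and Lemma \ref{lem:nullity} extends this idea to all product measurements.

\section{Preliminaries}

Throughout, $p\in(0,3/4)$ is fixed first, then a sufficiently large $d$, and then $n\to\infty$ with $nd$ even. Asymptotic notation in the proofs refers to $n\to\infty$ and may hide dependence on $p$ and $d$. An absolute constant depends on none of $p,d,n$. We identify subsets of $V=\{1,\dots,n\}$ with vectors in $\F^n$.

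\subsection{Noisy graph states}

Let $G_{n,d}$ be the set of simple $d$-regular graphs on $V$. For $g\in G_{n,d}$ with adjacency matrix $A$ over $\F$, the state $|g\rangle$ is fixed by the operators $W_v=X_v\prod_{j\in N_g(v)}Z_j$. For $t\subset V$ put $W_t=\prod_{v\in t}W_v$.

We label the Pauli error $X^xZ^z$ by $e=(x,z)\in\F^{2n}$. Its component at $v$ is $e_v\in\{I,X,Y,Z\}\cong\F^2$, and its weight $|e|$ counts the components different from $I$. The depolarizing channel applies $e$ with probability $P(e)=(p/3)^{|e|}(1-p)^{n-|e|}$. Up to a phase, $e$ maps $|g\rangle$ to $Z^{s(e)}|g\rangle$, where $s(e)=z+Ax$ is the \emph{syndrome}. The errors with zero syndrome are the labels $w_t=(t,At)$ of the $W_t$.

The states $Z^s|g\rangle$ form an orthonormal basis, which we call the \emph{$g$-basis}. If $P_g$ denotes the law of $s(e)$, a noisy copy is
\begin{align}
\rho_g=\sum_sP_g(s)\,Z^s|g\rangle\langle g|Z^s=2^{-n}\sum_t\lambda^{|w_t|}W_t .\label{eq:rho}
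\end{align}

For $B\subset V$, let $\cT(B)$ be the set of errors on $B$ whose probability lies between $2^{-h|B|-n^{2/3}}$ and $2^{-h|B|+n^{2/3}}$. It has at most $2^{h|B|+n^{2/3}}$ elements, and by Hoeffding's inequality it has probability $1-\exp(-\Omega(n^{1/3}))$.

The \emph{clusters} of $t\subset V$ are its connected components when vertices at distance at most two in $g$ are joined. Distinct clusters have disjoint closed neighborhoods, and $w_t$ is supported in the closed neighborhood of $t$. A given vertex lies in at most $(3d^2)^{k-1}$ possible clusters of size $k$ \cite{BCKL}.

If $D$ is a symmetric matrix and $R$ indexes a basis of its rows, then $D_{RR}$ is invertible and
\begin{align}
D=D_{\cdot R}\,D_{RR}^{-1}\,D_{R\cdot}\,.\label{eq:basis}
\end{align}
Indeed, $D=LD_{R\cdot}$ for some $L$, so $D_{\cdot R}=LD_{RR}$, and $D_{\cdot R}$ has rank $|R|$ by symmetry. The first lemma explains why rank is the right distance between graphs.

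\begin{lemma}\label{lem:rank}
Fix $g\in G_{n,d}$.
(a) At most $n^{(d+1)r}$ graphs $g'\in G_{n,d}$ have $\mathrm{rank}(A+A')=r$.
(b) If $|g'\rangle$ suffers any random Pauli error and is measured in the $g$-basis, the law of the outcome is invariant under translation by the column space of $A+A'$.
\end{lemma}
\begin{proof}
By \eqref{eq:basis}, $g'$ is determined by $r$ vertices and their neighborhoods in $g'$, which gives (a). For (b), the stabilizer $W'_t$ of $|g'\rangle$ commutes with the measured state, and it maps $Z^s|g\rangle$ to a multiple of $Z^{s+(A+A')t}|g\rangle$.
\end{proof}

\subsection{Random regular graphs}

Now let $g$ be uniform on $G_{n,d}$. We use the configuration model, in which $nd$ half-edges are paired at random. For fixed $d$, the result is simple with probability bounded away from zero, and is then uniform on $G_{n,d}$; also $|G_{n,d}|=n^{nd/2}2^{O(n)}$ \cite{Bol80}. Lemma \ref{lem:parity} controls the probability that a given error has zero syndrome.

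\begin{lemma}\label{lem:parity}
Let $t,y\in\F^n$ with $\xi=|t|/n\in(0,1)$. There are $\xi_0,\xi_1\in[0,1]$ with $(1-\xi)\xi_0+\xi\xi_1=\xi$ such that
\begin{align}
\Pr[At=y]\le n^{O(1)}\exp(-ndJ)\prod_{v}\frac{1+(-1)^{y_v}(1-2\xi_{t_v})^d}{2},\label{eq:parity}
\end{align}
where $J=(1-\xi)(\xi_0-\xi)^2+\xi(\xi_1-\xi)^2$. If $\xi\in[\delta,1-\delta]$ and $d\ge d_0(\delta)$, then
\begin{align}
\Pr[At=y]\le n^{O(1)}2^{-n}\exp\!\big(n(1-\delta)^d\big),\label{eq:flat}
\end{align}
and the exponential factor in \eqref{eq:flat} can be dropped if $\Delta=\max_a|\xi_a-\xi|\ge d^{-2}$.
\end{lemma}
\begin{proof}
Give each half-edge at $v$ the class $t_v$, and mark it with the class of its partner. Then $(At)_v$ is the parity of the marks at $v$. Let $M_a$ half-edges have class $a$, and put $M=nd$. A feasible marking with $m$ pairs between the two classes has probability
\[
\frac{m!\,(M_0-m-1)!!\,(M_1-m-1)!!}{(M-1)!!}\le n^{O(1)}\exp\big(-MH(a,b)/2\big)
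\]
by Stirling's formula. Here $(a,b)$ is the class and mark of a random half-edge, and entropies are in nats.

Put $\xi_a=\Pr[b=1|a]$. The law of $(a,b)$ is symmetric, so $H(a,b)/2=H(b|a)+I(a;b)/2$. Pinsker's inequality gives $I(a;b)/2\ge J$. Moreover, $\exp(-MH(b|a))$ is the probability of the same marking when the marks are independent and equal $1$ with probability $\xi_a$ in class $a$. Under that law, the parities equal $y$ with the probability given by the product in \eqref{eq:parity}. Summing over markings, and keeping the largest of the $O(n)$ terms indexed by $m$, proves \eqref{eq:parity}.

If $\xi\in[\delta,1-\delta]$, then $J\ge\delta\Delta^2$. When $\Delta\ge\delta/2$, we have $\exp(-ndJ)\le2^{-n}$ for large $d$. Otherwise $|1-2\xi_a|\le1-\delta$, so the product is at most $2^{-n}\exp(n(1-\delta)^d)$. If in addition $\Delta\ge d^{-2}$, then $dJ\ge\delta d^{-3}\ge(1-\delta)^d$.
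\end{proof}

For a Pauli setting $\sigma\in\{X,Y,Z\}^V$, let $K_\sigma$ be the subspace of all $t$ with $(w_t)_v\in\{I,\sigma_v\}$ for every $v$. Put $\nu(g)=\max_\sigma\dim K_\sigma$. The next lemma collects the properties of a typical graph.

\begin{lemma}\label{lem:graph}
Let $\alpha=2^{-11}$. There is an absolute $\gamma>0$ such that, for large $d$, the following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] If $|t|\le2\alpha n/d$, at least $3d|t|/4$ vertices have exactly one neighbor in $t$. In particular $|w_t|\ge3d|t|/4$.
\item[(b)] If $|t|>\alpha n/d$, then $|w_t|\ge\gamma n$.
\item[(c)] Independent sets have at most $2n\ln d/d$ vertices, and $\nu(g)\le3n\ln d/d$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $|t|=k$ and expose the partners of the half-edges of $t$ one at a time. Call a step a repeat if it reaches $t$ or a vertex reached before. Given the past, this has probability at most $(d+1)k/(n-2k)\le2dk/n$. With $j$ repeats, at least $dk-2j$ vertices have exactly one neighbor in $t$. Hence $t$ fails with probability at most $2^{dk}(2dk/n)^{dk/8}=y_k^{dk/8}$, where $y_k=512dk/n\le1/2$. Since $\binom nk\le(3n/k)^k$, the union bound is at most $\sum_k(1536\,d\,y_k^{d/8-1})^k$. For large $d$ the $k$th term is at most $2^{-k}$, and each term tends to zero, so the sum is $o(1)$.

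(b) Apply \eqref{eq:parity} with $\alpha/d<\xi<1/4$. If $\xi_1\ge1/2$, then $dJ\ge\alpha/16$. Otherwise $\xi/2\le\xi_0\le1/3$, and each of the at least $3n/4$ factors with $v\notin t$ is at most $(1+\exp(-\alpha))/2$. In both cases $\Pr[At=y]\le2^{-c_0n}$ for an absolute $c_0>0$. Choose $\gamma<1/4$ with $2H_2(\gamma)<c_0$, and take a union bound over $t$ and $y$ of weight below $\gamma n$.

(c) The first claim is a theorem of Bollob\'as \cite{Bol81}. It implies that every set of more than $3n\ln d/d$ vertices spans at least $n\ln d/d$ edges, since deleting one endpoint of each edge leaves an independent set. Let $S=\{v:\sigma_v\ne Z\}$. Then $K_\sigma$ is the kernel of the symmetric matrix obtained from $A_{SS}$ by placing ones on the diagonal where $\sigma_v=Y$. Let $R$ index a row basis of this matrix, so that $|S\setminus R|=\dim K_\sigma$. By \eqref{eq:basis}, the edges inside $S\setminus R$ are determined by $\sigma$, $R$ and the other edges.

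So a graph that satisfies the first claim and violates the second is determined by $\sigma$, $R$ and at most $nd/2-n\ln d/d$ edges. There are at most $(n^2/2)^m/m!\le n^m\exp(n/2)$ sets of $m$ edges. Such graphs therefore make up a fraction at most $n^{-n\ln d/d}2^{O(n)}$ of $G_{n,d}$.
\end{proof}

For a set $\cA$ of errors, let $\coll(\cA)$ count the pairs $(e,e')\in\cA^2$ with $s(e)=s(e')$. By the Cauchy--Schwarz inequality, $\coll(\cA)$ also bounds the number of pairs with $s(e+e')=u$, for every $u$. Lemma \ref{lem:coll} says that the syndrome acts almost as a hash function.

\begin{lemma}\label{lem:coll}
Let $\eta>0$, $d\ge d_0(\eta)$ and $n$ be large. Every fixed set $\cA$ of at most $2^n$ errors satisfies $\E\,\coll(\cA)\le2^{\eta n}|\cA|$.
\end{lemma}
\begin{proof}
Choose $\delta<1/2$ with $H_2(\delta)<\eta$. In a colliding pair, $e$ and $x'$ determine $z'$. So at most $2^{H_2(\delta)n+1}|\cA|$ colliding pairs have $|x+x'|/n\notin[\delta,1-\delta]$. To each of the other at most $2^n|\cA|$ pairs, apply \eqref{eq:flat} with $(t,y)=e+e'$.
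\end{proof}

\section{Learning at any noise rate}

\subsection{Algorithms}

The algorithms of this section work for every $g\in G_{n,d}$ and every $d\ge1$. The first is a variant of the algorithm of \cite{OT}, with its majority votes replaced by a single sum.

\medskip
\noindent\textbf{Function} ProductLearn$(N)$\\
1. Measure each qubit of each copy independently, in the $X$ basis with probability $1/(d+1)$ and otherwise in the $Z$ basis.\\
2. For each copy $j$, vertex $v$ and $d$-set $S\not\ni v$, let $Y_{j,v,S}$ be the product of the $\pm1$ outcomes on $\{v\}\cup S$ if $v$ was measured in $X$ and all of $S$ in $Z$. Otherwise let it be $0$.\\
3. For each $v$, output a set $S$ that maximizes $\sum_jY_{j,v,S}$.
\medskip

The second algorithm measures all copies together. Let $W_v^{(j)}$ act on the $j$th copy.

\medskip
\noindent\textbf{Function} JointLearn$(N)$\\
1. Set $\tau=\sqrt{2(d+2)N\ln n}$. For each $g$, let $T_g$ project onto the subspace where $\sum_jW_v^{(j)}\ge\tau$ for all $v$.\\
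2. With $T=\sum_gT_g$, measure the POVM $\{T^{-1/2}T_gT^{-1/2}\}_g$, completed arbitrarily on the kernel of $T$, and output the result.

\subsection{Analysis}

\begin{theorem}\label{thm:prod}
If $N\ge32(d+1)(d+2)\mu^{-2}\ln n$, then ProductLearn fails with probability at most $2/n$.
\end{theorem}
\begin{proof}
The variable $Y_{j,v,S}$ is nonzero with probability $q=d^d/(d+1)^{d+1}\ge1/(3(d+1))$. By \eqref{eq:rho}, its mean is $q\mu$ if $S=N_g(v)$ and $0$ otherwise. Its variance is at most $q$. By Bernstein's inequality, the average over $j$ deviates from the mean by $q\mu/2$ or more with probability at most $2\exp(-3Nq\mu^2/32)\le2n^{-d-2}$. There are at most $n^{d+1}$ pairs $(v,S)$.
\end{proof}

\begin{theorem}\label{thm:joint}
If $N\ge2(\sqrt{d+2}+\sqrt2)^2\mu^{-2}\ln n$, then JointLearn fails with probability $O(1/n)$.
\end{theorem}
\begin{proof}
By the Hayashi--Nagaoka inequality \cite{HN}, the failure probability on input $g$ is at most
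\[
2\,\Tr\big[(I-T_g)\rho_g^{\otimes N}\big]+4\sum_{g'\ne g}\Tr\big[T_{g'}\rho_g^{\otimes N}\big].
\]
We have $\mu N-\tau\ge2\sqrt{N\ln n}$. Hoeffding's inequality and a union bound over $v$ show that the first trace is at most $1/n$.

Let $R$ index a row basis of $A+A'$, with $|R|=r$. The column space projects bijectively onto $\F^R$. By Lemma \ref{lem:rank}(b), measuring $\rho_g$ in the $g'$-basis therefore gives independent uniform values to the $W'_v$ with $v\in R$. Hence $\Tr[T_{g'}\rho_g^{\otimes N}]\le\exp(-r\tau^2/2N)=n^{-(d+2)r}$. By Lemma \ref{lem:rank}(a), the sum over $g'$ is at most $1/(n-1)$.
\end{proof}

\section{Learning below the hashing bound}

In this section $p<p_*$, and we remove the factor $\mu^{-2}$. Split $V$ into $k=\lceil4/(1-h)\rceil$ blocks $B_1,\dots,B_k$ whose sizes differ by at most one. Put $\cT=\prod_i\cT(B_i)$. Let $\cA_j$ be the same product with $\cT(B_j)$ replaced by the set of all errors on $B_j$. Then
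\[
|\cA_j|\le2^{h(n-|B_j|)+o(n)}4^{|B_j|}\le2^n .
\]
Call $g$ \emph{good} if it satisfies Lemma \ref{lem:graph}(a),(b) and $\coll(\cA_j)\le2^{\gamma n/8k}|\cA_j|$ for all $j$. By Lemma \ref{lem:coll} with $\eta=\gamma/16k$ and Markov's inequality, $g$ is good with probability $1-o(1)$.

Let $\tilde\rho_g$ be the noisy state conditioned on the error lying in $\cT$. The learner applies the pretty good measurement for the uniform ensemble of the states $\tilde\rho_g^{\otimes N}$ with $g$ good.

To analyze it, put $\tilde P(s)=\Pr[e\in\cT,\ s(e)=s]$, and define
\[
\beta(u)=\sum_s\sqrt{\tilde P(s)\tilde P(s+u)},\qquad \|u\|=\min\{|e|:s(e)=u\}.
\]
For any error $f$ on any set of qubits, we have
\begin{align}
\sum_e\sqrt{P(e)P(e+f)}=\Big(2\sqrt{p(1-p)/3}+2p/3\Big)^{|f|}\le2^{-|f|/2},\label{eq:bhat}
\end{align}
because the base is below $0.6$ for $p<p_*$. Lemma \ref{lem:shift} shows that a bound of this form survives when only the syndrome is seen.

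\begin{lemma}\label{lem:shift}
If $g$ is good, then $\beta(u)\le2^{-\|u\|/10}+2^{-\gamma n/17k}$ for every $u$.
\end{lemma}
\begin{proof}
Call an error heavy if its weight is at least $\gamma n/2$. Let $\mathcal B$ be the set of $e\in\cT$ such that $e+f\in\cT$ for some heavy $f$ with $s(f)=u$. Write $\tilde P=P_0+P_1$, where $P_0$ is the contribution of $\mathcal B$. By the Cauchy--Schwarz inequality,
\begin{align}
\beta(u)\le\sqrt{P(\mathcal B)}+\sum_s\sqrt{P_1(s)\tilde P(s+u)}.\label{eq:split}
\end{align}

We first bound $P(\mathcal B)$. Let $m_i(f)$ count the errors on $B_i$ that lie in $\cT(B_i)$ both before and after adding the restriction of $f$. The number of pairs with difference $f$ is $\prod_im_i(f)$ in $\cT^2$, and $4^{|B_j|}\prod_{i\ne j}m_i(f)$ in $\cA_j^2$. A heavy $f$ has weight at least $\gamma n/2k$ in some block $B_j$. For that block, \eqref{eq:bhat} gives $m_j(f)\le2^{h|B_j|-\gamma n/4k+o(n)}$. Summing over heavy $f$ with syndrome $u$, we get
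\[
|\mathcal B|\le\sum_j2^{h|B_j|-\gamma n/4k+o(n)}\,4^{-|B_j|}\,\coll(\cA_j)\le2^{hn-\gamma n/8k+o(n)}.
\]
Each element of $\cT$ has probability at most $2^{-hn+o(n)}$, so $\sqrt{P(\mathcal B)}\le2^{-\gamma n/17k}$ for large $n$.

For the second term of \eqref{eq:split}, fix $f$ with $s(f)=u$ and $|f|=\|u\|$. Let $e\in\cT\setminus\mathcal B$. Every $e'\in\cT$ with syndrome $s(e)+u$ has the form $e+f+w_t$, where $f+w_t$ is not heavy. By minimality $f$ is not heavy either. Hence $|w_t|<\gamma n$, and $|t|\le\alpha n/d$ by Lemma \ref{lem:graph}(b).

Let $\mathcal F$ be the family of sets of size at most $\alpha n/d$ all of whose clusters meet the closed neighborhood of the support of $f$. Write $t=t_1+t_2$, where $t_1\in\mathcal F$ is the union of the clusters of $t$ that meet this neighborhood. Then $f+w_{t_1}$ and $w_{t_2}$ have disjoint supports, so
\[
P(e+f+w_t)\,P(e)=P(e+f+w_{t_1})\,P(e+w_{t_2}).
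\]
Since $\sum_{t_2}P(e+w_{t_2})=P_g(s(e))$, the ratio $\ell(s)=\tilde P(s+u)/P_g(s)$ satisfies
\[
\ell(s(e))\le\sum_{t\in\mathcal F}\frac{P(e+f+w_t)}{P(e)}.
\]
Taking square roots termwise, averaging over $e$ and using \eqref{eq:bhat}, we find
\[
\sum_sP_1(s)\sqrt{\ell(s)}\le\sum_{t\in\mathcal F}2^{-|f+w_t|/2}.
\]
Minimality gives $|f+w_t|\ge|f|$, and Lemma \ref{lem:graph}(a) gives $|f+w_t|\ge3d|t|/4-|f|$. Averaging these with weights $3/4$ and $1/4$ gives $|f+w_t|\ge|f|/2+3d|t|/16$. Each cluster contains one of at most $(d+1)|f|$ given vertices, so for large $d$,
\[
\sum_{t\in\mathcal F}2^{-|f+w_t|/2}\le2^{-|f|/4}\exp\Big((d+1)|f|\sum_{j\ge1}\big(3d^2\,2^{-3d/32}\big)^j\Big)\le2^{-|f|/5}.
\]
Finally, $\sum_sP_g(s)\sqrt{\ell(s)}\le1$. By the Cauchy--Schwarz inequality, the second term of \eqref{eq:split} is
\[
\sum_s\sqrt{P_1P_g\,\ell}\le\Big(\sum_sP_1\sqrt\ell\Big)^{1/2}\Big(\sum_sP_g\sqrt\ell\Big)^{1/2}\le2^{-|f|/10}.\qedhere
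\]
\end{proof}

Next we show that in any subspace, most syndromes need an error of weight proportional to the dimension. The reason is that sparse random vectors nearly double their entropy when added, whereas their syndromes stay in the subspace.

\begin{lemma}\label{lem:subspace}
Let $\theta=\min\{1/100,\gamma/5\}$. If $g$ is good, every subspace $U\subset\F^n$ of dimension $r\ge1$ contains at most $2^{3r/4}$ vectors with $\|u\|\le\theta r$.
\end{lemma}
\begin{proof}
Let $u$ be uniform on these vectors. For each value of $u$, fix an error $e=(x,z)$ with syndrome $u$ and weight at most $\theta r$. Choose $r$ coordinates $R$ on which $U$ projects injectively. Let $\bar x$ be the restriction of $x$ to the at most $dr$ neighbors of $R$. Then $\bar x$ and $z_R$ determine $u_R$, and hence $u$. So, in bits,
\[
H(u)\le H(\bar x)+rH_2(\theta).
\]
Take an independent copy $(u',e')$. Then $2H(\bar x)=H(\bar x+\bar x')+H(\bar x\,|\,\bar x+\bar x')$, and we bound the two terms in turn.

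Two values of $e+e'$ with the same syndrome differ by some $w_t$ with $|w_t|\le4\theta r<\gamma n$. By Lemma \ref{lem:graph}(a),(b), we have $|t|\le16\theta r/3d\le r/d$. Given $u+u'\in U$, the vector $\bar x+\bar x'$ is thus confined to a Hamming ball of radius $r/d$. Hence $H(\bar x+\bar x')\le r+drH_2(d^{-2})$.

For independent bits $a,a'$ of mean $q$, the inequality $H_2(y)\le2\sqrt{y(1-y)}$ gives $H(a\,|\,a+a')\le4q(1-q)$. Summing over coordinates gives $H(\bar x\,|\,\bar x+\bar x')\le4\theta r$. Altogether, for large $d$,
\[
H(u)\le r\Big(\frac12+\frac d2H_2(d^{-2})+2\theta+H_2(\theta)\Big)\le\frac{3r}4.\qedhere
\]
\end{proof}

These two lemmas give the decay of the fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$.

\begin{lemma}\label{lem:fid}
There is an absolute $c>0$ such that, for large $n$, every good $g$ and every $g'\ne g$ satisfy
\[
F(\tilde\rho_g,\tilde\rho_{g'})\le2^{-c(1-h)r},\qquad r=\mathrm{rank}(A+A').
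\]
\end{lemma}
\begin{proof}
Measure both states in the $g$-basis, which cannot decrease $F$. The first gives the law $\tilde P/P(\cT)$. By Lemma \ref{lem:rank}(b), the second gives a law $Q$ that is invariant under the column space $U$ of $A+A'$. Let $\Pi$ be the orthogonal projection onto $U$-invariant functions. Since $\sqrt Q$ is a unit vector fixed by $\Pi$,
\[
P(\cT)F^2\le\big\langle\sqrt{\tilde P},\sqrt Q\big\rangle^2\le\big\|\Pi\sqrt{\tilde P}\big\|_2^2=2^{-r}\sum_{u\in U}\beta(u).
\]
By Lemmas \ref{lem:shift} and \ref{lem:subspace}, the right side is at most
\[
\big[2^{-r/4}+(1-2^{-r/4})2^{-\theta r/10}\big]+2^{-\gamma n/17k}.
\]
The bracket is below one for each $r\ge1$ and decays exponentially, so it is at most $2^{-c_1r}$ for an absolute $c_1>0$. Put $\kappa=(1-h)\min\{c_1,\gamma/85\}$. Using $k\le5/(1-h)$ and $1\le r\le n$, we get
\[
F^2\le(1+o(1))(2^{-\kappa r}+2^{-\kappa n})\le(1+o(1))(2^{-\kappa/2}+2^{-\kappa n/2})\,2^{-\kappa r/2}.
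\]
This is at most $2^{-\kappa r/2}$ for large $n$.
\end{proof}

\begin{theorem}\label{thm:low}
Let $p<p_*$ and $d\ge d_0(p)$, and let $c$ be the absolute constant of Lemma \ref{lem:fid}. A joint measurement on
\[
N=\left\lceil\frac{(d+2)\log n}{c\,(1-h)}\right\rceil
\]
copies identifies a uniformly random $g\in G_{n,d}$ with probability $1-o(1)$.
\end{theorem}
\begin{proof}
Barnum and Knill showed that the pretty good measurement for states $\sigma_i$ with prior $\pi_i$ fails with probability at most $\sum_{i\ne j}\sqrt{\pi_i\pi_j}F(\sigma_i,\sigma_j)$ \cite{BK}. For our ensemble, Lemmas \ref{lem:rank}(a) and \ref{lem:fid} bound this by $\sum_{r\ge1}n^{(d+1)r}2^{-c(1-h)rN}\le1/(n-1)$. The true graph is good with probability $1-o(1)$. The trace distance between $\rho_g^{\otimes N}$ and $\tilde\rho_g^{\otimes N}$ is at most $N(1-P(\cT))=o(1)$.
\end{proof}

\section{Converse bounds}

Let $g$ be uniform on $G_{n,d}$ and fix $\epsilon\in(0,1)$. By Fano's inequality, a learner that succeeds with probability $1-\epsilon$ must obtain at least
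\begin{align}
(1-\epsilon-o(1))\,\frac{nd}2\ln n\label{eq:fano}
\end{align}
nats of information about $g$. We bound the information in one copy, first for joint and then for product measurements.

\subsection{Joint measurements}

By \eqref{eq:rho}, the von Neumann entropy $S(\rho_g)$, in bits, is the entropy of the syndrome. Lemma \ref{lem:entropy} bounds it on both sides of $p_*$.

\begin{lemma}\label{lem:entropy}
Let $\eta>0$, $d\ge d_0(p,\eta)$ and $n$ be large. Then
\[
n-\E\,S(\rho_g)\le\begin{cases}(1-h+\eta)\,n&\text{if }p<p_*,\\(1+\eta)\,n\mu^2/\ln2&\text{if }p>p_*.\end{cases}
\]
\end{lemma}
\begin{proof}
Here let $\cT=\cT(V)$. For independent errors $e,e'$, let $C$ be the probability that both lie in $\cT$ and $s(e)=s(e')$, averaged over $g$. Conditioning on $e\in\cT$ changes the entropy of the syndrome by $o(n)$. Shannon entropy is at least collision entropy, so Jensen's inequality gives $\E\,S(\rho_g)\ge-\log C-o(n)$.

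If $p<p_*$, Lemma \ref{lem:coll} with $\eta/2$ gives $C\le2^{-hn+\eta n/2+o(n)}$, as required.

If $p>p_*$, choose $\delta<1/2$ with $H_2(\delta)<h-1$. Write $(t,y)=e+e'$ and $\xi=|t|/n$, so that a collision means $At=y$. Given $e$, at most $2^{H_2(\delta)n+1}$ errors $e'$ collide with it and have $\xi\notin[\delta,1-\delta]$. Those in $\cT$ have total probability at most $2^{-n}$ for large $n$.

For $\xi\in[\delta,1-\delta]$, we drop the condition $e,e'\in\cT$. The signs $(-1)^{t_v}$ are independent with mean $\lambda^2$, and so are the signs $(-1)^{y_v}$. By Hoeffding's inequality, both empirical means are within $d^{-2}$ of $\lambda^2$, except with probability $4\exp(-n/2d^4)$. By \eqref{eq:flat}, this exceptional event contributes at most $2^{-n}$ for large $d$. The pairs $(t,y)$ for which Lemma \ref{lem:parity} has $\Delta\ge d^{-2}$ contribute at most $n^{O(1)}2^{-n}$.

In the remaining case $|1-2\xi_a-\lambda^2|\le3d^{-2}$ for $a=0,1$. Thus $(1-2\xi_a)^d=(1+O_p(1/d))\lambda^{2d}$, where the implied constant depends only on $p$. The product in \eqref{eq:parity} is then at most
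\[
2^{-n}\exp\Big(\sum_v(-1)^{y_v}(1-2\xi_{t_v})^d\Big)\le2^{-n}\exp\big(n\lambda^{2d}(\lambda^2+O_p(1/d))\big).
\]
Hence $C\le n^{O(1)}2^{-n}\exp((1+\eta/2)n\mu^2)$ for large $d$.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $\eta>0$, $d\ge d_0(p,\eta)$ and $n$ be large. Any measurement on $N$ copies that identifies $g$ with probability at least $1-\epsilon$ has
\[
N\ge(1-\epsilon-\eta)\frac{d\log n}{2(1-h)}\quad\text{if }p<p_*,\qquad\qquad N\ge(1-\epsilon-\eta)\frac{d\ln n}{2\mu^2}\quad\text{if }p>p_*.
\]
\end{theorem}
\begin{proof}
By Holevo's bound, the outcome carries at most $S(\E\rho_g^{\otimes N})-N\,\E S(\rho_g)\le N(n-\E S(\rho_g))$ bits about $g$. Compare this with \eqref{eq:fano}, using Lemma \ref{lem:entropy} with a sufficiently small parameter.
\end{proof}

\begin{remark}\label{rem:worst}
For every $p>0$, the worst case is exponential in $d$. Suppose that $2d$ divides $n$ and $\lambda^d\le1/2$. Split $V$ into known classes $L_i,R_i$ of size $d$, and join $L_i$ completely to $R_{\pi(i)}$ for a uniform permutation $\pi$. The channel replaces each qubit by a maximally mixed one with probability $1-\lambda$. Tell the learner which qubits were replaced.

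If both classes of a component lose a qubit, the surviving stabilizers are products of $X$ on an even subset of each class, with sign $+1$. The two classes are then in a product state that does not depend on their being partners. For $N\le\frac18\lambda^{-d}\ln n$, this happens in all $N$ copies with probability $(1-\lambda^d)^{2N}\ge n^{-1/2}$, independently for each component. With probability $1-o(1)$ the number of such components tends to infinity. Permuting their partners leaves the state unchanged, so the success probability is $o(1)$.
\end{remark}

\subsection{Product measurements}

Consider a product of single-qubit POVMs on one copy. Refining a POVM can only help, so we take its elements on qubit $v$ to be
\[
q_v(o)\big(I+r_{v,o}(X)X+r_{v,o}(Y)Y+r_{v,o}(Z)Z\big).
\]
Here $q_v$ is a probability distribution, and the Bloch vectors $r_{v,o}$ have unit length and mean zero under $q_v$. Put $r_{v,o}(I)=1$ and $M_v(a,b)=\sum_oq_v(o)r_{v,o}(a)r_{v,o}(b)$. Then $M_v(I,I)=1$ and $M_v(I,a)=0$ for $a\ne I$. The block of $M_v$ indexed by $X,Y,Z$ is positive semidefinite with trace one.

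Let $Q_g$ be the law of the outcomes and let $q=\prod_vq_v$. By \eqref{eq:rho},
\[
Q_g(o)/q(o)=\sum_t\pm\lambda^{|w_t|}\prod_vr_{v,o_v}((w_t)_v).
\]
This ratio is at most $2^n$, so the relative entropy, in nats, always satisfies $D(Q_g\|q)\le n\ln2$. Jensen's inequality also gives
\begin{align}
D(Q_g\|q)\le\ln\sum_{t,t'}\lambda^{|w_t|+|w_{t'}|}\,m(t,t'),\qquad m(t,t')=\prod_v\big|M_v\big((w_t)_v,(w_{t'})_v\big)\big|.\label{eq:chi}
\end{align}
Note that $m(t,t')=0$ unless $w_t$ and $w_{t'}$ have the same support. Lemma \ref{lem:nullity} reduces arbitrary product measurements to Pauli settings.

\begin{lemma}\label{lem:nullity}
For every graph and every product measurement, $\sum_{t,t'}m(t,t')\le4^{\nu(g)}$.
\end{lemma}
\begin{proof}
Call a nonnegative function on $\{I,X,Y,Z\}$ admissible if it is dominated by a convex combination of indicators of two-element sets. Each two-element set is a coset of some $\{I,\sigma_v\}$. So if every $\phi_v$ is such an indicator, the $t$ with $\prod_v\phi_v((w_t)_v)=1$ form a coset of some $K_\sigma$ or the empty set. By multilinearity, all admissible $\phi_v$ satisfy
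\begin{align}
\sum_t\prod_v\phi_v((w_t)_v)\le2^{\nu(g)}.\label{eq:adm}
\end{align}
Define $\psi_v(I)=1$, $\psi_v(X)=|M_v(Y,Z)|$, $\psi_v(Y)=|M_v(X,Z)|$ and $\psi_v(Z)=|M_v(X,Y)|$. Since $|M_v(a,b)|\le(M_v(a,a)+M_v(b,b))/2$, the last three values sum to at most one. Hence $\psi_v$ is admissible.

For each $b$, the function $a\mapsto|M_v(a,a+b)|$ is $\psi_v(b)$ times an admissible function. For $b=I$ it equals $\sum_{\sigma\ne I}M_v(\sigma,\sigma)1_{\{I,\sigma\}}$. For $b=Z$ it equals $\psi_v(Z)1_{\{X,Y\}}$, and similarly for $X$ and $Y$. Therefore \eqref{eq:adm} gives $\sum_tm(t,t+t'')\le2^{\nu(g)}\prod_v\psi_v((w_{t''})_v)$. Sum over $t''$ and apply \eqref{eq:adm} again.
\end{proof}

With noise, the sum in \eqref{eq:chi} is governed by the generators. Put $a_v=M_v(X,X)\prod_{j\in N_g(v)}M_j(Z,Z)$.

\begin{lemma}\label{lem:onecopy}
If $d\ge d_0(p)$ and $g$ satisfies Lemma \ref{lem:graph}, then every product measurement has
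\[
D(Q_g\|q)\le\ln2+\mu^2\Big(\frac nd+\sum_va_v\Big).
\]
\end{lemma}
\begin{proof}
By Lemmas \ref{lem:nullity} and \ref{lem:graph}(c), the terms of \eqref{eq:chi} with $|w_t|\ge\gamma n$ sum to at most $\lambda^{2\gamma n}4^{3n\ln d/d}\le1$. In every other nonzero term, $|t\cup t'|\le2\alpha n/d$ by Lemma \ref{lem:graph}(b). Such a term is the product of the terms for $(t\cap C,t'\cap C)$ over the clusters $C$ of $t\cup t'$.

A cluster $\{v\}$ contributes $\mu^2a_v$ if $v\in t\cap t'$, and zero otherwise. A cluster $C$ of size $j\ge2$ admits $3^j$ choices of $(t\cap C,t'\cap C)$. A vertex with exactly one neighbor in $C$ lies in the support of $w_{t\cap C}$ or of $w_{t'\cap C}$. These supports coincide in a nonzero term, so by Lemma \ref{lem:graph}(a) each choice contributes at most $\lambda^{3dj/2}$. Summing over collections of clusters bounds all these terms together by
\[
\exp\Big(\mu^2\sum_va_v+n\sum_{j\ge2}\big(9d^2\lambda^{3d/2}\big)^j\Big).
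\]
For large $d$, the sum over $j$ is at most $162\,d^4\lambda^{3d}\le\mu^2/d$.
\end{proof}

\begin{theorem}\label{thm:convprod}
Let $p\in(0,3/4)$, $d\ge d_0(p)$ and $n$ be large. A learner that identifies $g$ with probability at least $1-\epsilon$ by nonadaptive product measurements needs
\[
N\ge(1-\epsilon)\frac{d^2\ln n}{5\mu^2}.
\]
If the product measurement on each copy may depend on the outcomes from earlier copies, the same bound holds divided by $\ln d$.
\end{theorem}
\begin{proof}
Condition on the learner's randomness. By the chain rule, the information obtained is at most the sum over copies of $\E\,D(Q_g\|q)$, because each $q$ is determined by earlier outcomes. Graphs that violate Lemma \ref{lem:graph} contribute $o(n)$ per copy. For the others we apply Lemma \ref{lem:onecopy}, and it remains to bound $\sum_va_v$.

A nonadaptive measurement is independent of $g$, and $N_g(v)$ is a uniform $d$-subset of $V\setminus\{v\}$. Let $\zeta$ be the average of $M_v(Z,Z)$ over $v$. Maclaurin's inequality gives, for large $n$,
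\[
\E\sum_va_v\le n(1-\zeta)\Big(\frac{n\zeta}{n-1}\Big)^d\le\frac nd.
\]
So each copy yields at most $(2+o(1))n\mu^2/d$ nats.

For an adaptive learner, draw the $\sigma_v\in\{X,Y,Z\}$ independently with probabilities $M_v(\sigma_v,\sigma_v)$. Then $\sum_va_v$ is the expected number of vertices labeled $X$ whose neighbors are all labeled $Z$. These vertices form an independent set, so $\sum_va_v\le2n\ln d/d$. Each copy yields at most $(2\ln d+1+o(1))n\mu^2/d$ nats. Comparing with \eqref{eq:fano} proves both claims.
\end{proof}

\section{Discussions}

Equations \eqref{eq:main1}--\eqref{eq:main3} show that the value of joint measurements is not monotone in the noise. The ratio $N_{\rm prod}/N_{\rm joint}$ is $\Theta((1-h)d\mu^{-2})$ below $p_*$ and $\Theta(d)$ above it. Since Theorems \ref{thm:prod} and \ref{thm:joint} hold for every graph, \eqref{eq:main2} and \eqref{eq:main3} also describe the worst case.

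Several questions remain. Our proofs take $d$ large and fixed, and they do not determine $N_{\rm joint}$ at $p=p_*$. Above $p_*$, the leading constants in Theorems \ref{thm:joint} and \ref{thm:conv} differ by a factor of four, and below $p_*$ we have not optimized the constant. Theorem \ref{thm:convprod} does not cover adaptivity within a single copy. Finally, the measurement in Theorem \ref{thm:low} acts on all copies at once and is not known to be efficient. It would be interesting to know up to what noise rate measurements on two copies at a time can keep the cost polynomial in $d$.

\end{document}
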